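\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newcommand{\m}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{On the Exponential Stagnation and the Non-Convergence of\\ Polynomial EVD Algorithms on the Unit Circumference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorems for the polynomial eigenvalue algorithms SBR2 and SMD, which are also used to compute polynomial singular value decompositions, control the largest off-diagonal coefficient of the iterates. We show that the total off-diagonal energy can behave very differently. We construct complex positive definite Laurent polynomial matrices of size $O(n)$ and bounded degree on which SBR2 reduces the largest off-diagonal coefficient by a factor $2^n$ in $O(n)$ iterations, yet keeps $99\%$ of the off-diagonal energy for at least $2^n$ iterations. On the same matrices, $O(n)$ suitably chosen rotations remove $99\%$ of that energy. We then construct a continuous, non-polynomial, $5\times5$ spectral density on which both SBR2 and SMD keep $99\%$ of the off-diagonal energy forever. Both results hold in exact arithmetic, without truncation, and for every way of breaking ties.
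\end{abstract}

\section{Introduction}

Broadband multichannel problems are commonly decoupled by diagonalizing a para-Hermitian matrix $\m R(z)=\sum_t\m R[t]z^{-t}$ with a para-unitary matrix $\m U(z)$. Here $\m R^P(z):=\m R(1/\overline z)^H$, and the two properties mean $\m R^P=\m R$ and $\m U\m U^P=\m I$. The singular value decomposition (SVD) of a channel matrix $\m A(z)$ can be obtained from two such eigenvalue decompositions (EVD), those of $\m A\m A^P$ and $\m A^P\m A$ \cite{SBR2}.

For matrices that are analytic on the unit circumference $S^1$, the structure of the exact decompositions is now known \cite{B23,BV23,WPBPM24}. As explained in \cite{B23}, one reason for developing this theory was to identify the limit of the iterative algorithms used in practice, whose convergence to a diagonal matrix is regarded as established. In this paper we examine that premise.

The basic algorithm is the second order sequential best rotation (SBR2) of \cite{SBR2}. One step selects an off-diagonal coefficient $r_{ij}[t]$ of largest modulus, called the \emph{pivot}. It moves the pivot to lag zero by delaying one row and advancing the corresponding column, and annihilates it by a constant Jacobi rotation applied at all lags. One step of the sequential matrix diagonalization (SMD) of \cite{SMD} selects the column and the lag whose off-diagonal part has the largest Euclidean norm, moves it to lag zero in the same way, and diagonalizes the whole lag-zero matrix. A \emph{run} is any sequence $\m R_0=\m R,\m R_1,\dots$ produced by these rules, with ties broken arbitrarily. We always assume exact arithmetic and no truncation.

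There are two natural measures of the distance from diagonal form,
\[
\mu(\m R):=\max_{i\ne j}\max_t|r_{ij}[t]|,\qquad \off(\m R):=\sum_{i\ne j}\sum_t|r_{ij}[t]|^2 .
\]
The first appears in the usual stopping rule $\mu(\m R_k)<\varepsilon$. The second is the off-diagonal energy, which measures the residual cross-talk. A step of SBR2 increases the bounded quantity $\sum_ir_{ii}[0]^2$ by $2\mu(\m R_k)^2$, so $\mu(\m R_k)\to0$. This is the convergence theorem of \cite{SBR2}, and that of \cite{SMD} is analogous. Later work argues that SBR2 also approaches the optimal coding gain and a spectrally majorised form \cite{MW16}, and its convergence to a diagonal matrix is commonly quoted as proven \cite{B23,KWP21}.

For a constant $M\times M$ matrix, SBR2 is the classical Jacobi method, which halves the off-diagonal energy every $O(M^2)$ steps \cite{GVL}. For a polynomial matrix the number of coefficients grows during the iteration \cite{FMC06}, and a small $\mu$ does not imply a small $\off$.

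\begin{example}\label{ex:RS}
The Golay--Rudin--Shapiro recursion \cite{Golay,Rudin}
\begin{equation}\label{eq:RS}
(f_0,f_0')=(1,0),\qquad (f_{j+1},f_{j+1}')=\tfrac1{\sqrt2}\big(f_j+z^{-2^j}f_j',\ f_j-z^{-2^j}f_j'\big)
\end{equation}
never adds two terms with the same exponent. For $N\geq1$, both $f_N$ and $f_N'$ thus have $2^{N-1}$ nonzero coefficients, all of modulus $2^{-N/2}$. A $2\times2$ para-Hermitian matrix with off-diagonal entry $f_N$ has $\mu=2^{-N/2}$ and $\off=1$.\hfill$\triangle$
\end{example}

This example is harmless, because its degree is exponentially large from the start. Our main result, Theorem \ref{th:main}, is that SBR2 can produce such polynomials by itself, from a well conditioned input of size $M$ whose degree is bounded by an absolute constant. It then needs $2^{\Omega(M)}$ steps to remove even $1\%$ of the off-diagonal energy, while its stopping rule is met, with an exponentially small tolerance, after $O(M)$ steps. In particular, SBR2 admits no iteration bound that is polynomial in the size, the degree and the inverse of the accuracy in energy. The cause is the pivot rule, since $O(M)$ other rotations remove $99\%$ of the energy.

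We then pass from polynomials to continuous spectral densities. Both algorithms are still well defined there, and $\mu(\m R_k)\to0$ still holds. Theorem \ref{th:cont} gives a $5\times5$ example on which neither of them converges to a diagonal matrix in energy.

To our knowledge, no lower bound or counterexample of either kind was known. Besides \eqref{eq:RS}, we borrow from harmonic analysis the use of lacunary frequencies as independent variables, and the idea of steering a greedy method by slowly decreasing coefficients, as in \cite{Korner}.

\section{Exactly Solvable Runs}

Until Section \ref{sec:cont}, all runs are runs of SBR2. A run ends if it reaches a diagonal matrix. We write $\m 1$ for the all-ones vector and $\|\cdot\|$ for the spectral norm, maximized over unimodular values of the variables.

\subsection{Frames and Auxiliary Variables}\label{sec:frames}

If $\m R_k=\m U^P\m R\m U$, we call the accumulated para-unitary matrix $\m U$ the \emph{frame}. Permuting the columns of $\m U$, or multiplying them by monomials with unimodular coefficient, changes the rest of a run only by operations of the same kind, and affects neither $\mu$ nor $\off$. We identify frames that differ in this way and choose representatives freely. The $2\times2$ block diagonalized in a step has distinct eigenvalues, so the pivot determines the next frame.

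Up to this identification, a step on the indices $(a,b)$ is $\m Y\mapsto\m G^P\m Y\m G$, with a \emph{rotation}
\[
\m G=\begin{pmatrix}c&-s\zeta^{-1}\\ s\zeta&c\end{pmatrix},\qquad c=\cos\varphi,\quad s=\sin\varphi,
\]
where $\zeta$ is a unimodular monomial. For $j\ne a,b$, the entries of $\m Y'=\m G\m Y\m G^P$ are
\begin{equation}\label{eq:rot}
\begin{aligned}
y'_{aa}&=c^2y_{aa}+s^2y_{bb}-cs(\zeta y_{ab}+\zeta^{-1}y_{ba}),&\qquad y'_{aj}&=c\,y_{aj}-s\zeta^{-1}y_{bj},\\
y'_{bb}&=s^2y_{aa}+c^2y_{bb}+cs(\zeta y_{ab}+\zeta^{-1}y_{ba}),& y'_{bj}&=s\zeta y_{aj}+c\,y_{bj},\\
y'_{ba}&=c^2y_{ba}+cs\zeta(y_{aa}-y_{bb})-s^2\zeta^2y_{ab}.
\end{aligned}
\end{equation}

The algorithm also makes sense for Laurent polynomials in several variables $w,\zeta_1,\dots,\zeta_m$, with monomials in place of lags. The substitution
\begin{equation}\label{eq:subst}
\zeta_k=z^{5^{k-1}},\qquad w=z^{5^m}
\end{equation}
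is injective on monomials whose $\zeta$-exponents lie in $[-2,2]$. If all iterates of all runs contain only such monomials, then the runs in the variable $z$ are exactly the images of the runs in several variables.

\subsection{Kronecker Products}

Let $\m H_q=\big(2^{-q/2}(-1)^{x\cdot h}\big)_{x,h\in\{0,1\}^q}$ be the Hadamard matrix. For $q=3,4$, let $\m C_q$ be the adjacency matrix of the cube $\{0,1\}^q$ in which the edges in direction $i$ have weight $\omega_i$, where $(\omega_1,\dots,\omega_4)=(7,5,4,3)$. Its eigenvalues $\pm\omega_1\pm\dots\pm\omega_q$ are nonzero, and $\|\m C_q\|\le19$.

\begin{lemma}\label{le:const}
(i) For $\beta\ne0$, every run on the $K\times K$ matrix $\alpha\m I+\beta\m 1\m 1^T$ ends after $K-1$ steps, in a constant frame that contains the column $\m 1/\sqrt K$.

(ii) Every run on $\m C_q$ ends in the frame $\m H_q$, and its pivots have modulus at least $3$.
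\end{lemma}

\begin{proof}
(i) Say that $k$ coordinates are \emph{merged} if the frame consists of their normalized sum, $k-1$ further vectors in their span, and the remaining coordinate vectors. The only nonzero off-diagonal entries are then $\beta\sqrt k$, between the sum and a remaining coordinate, and $\beta$, between two remaining coordinates. The next pivot is of the first kind (for $k=1$ the two kinds coincide). Its $2\times2$ block is $\alpha\m I+\beta(\sqrt k,1)^T(\sqrt k,1)$, so the step merges one more coordinate.

(ii) Suppose that the frame is the Hadamard transform in the first $l-1$ directions. The off-diagonal entries are then the edges in the directions $i\ge l$. The edges in direction $l$ form a perfect matching, and each has equal diagonal entries at its two ends. Between two matched pairs the $2\times2$ block is zero or $\omega_i\m I$ with $i>l$. Its entries stay below $\omega_l$ when either pair is rotated. The next steps therefore apply $\m H_1$ to all matched pairs, in some order.
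\end{proof}

\begin{lemma}\label{le:kron}
Let $\m A$ be a constant Hermitian matrix with nonzero eigenvalues $\lambda_h$, on which every run ends in the frame $\m H$ and has pivots of modulus at least $\gamma$. Let $\m S$ be a para-Hermitian Laurent polynomial matrix whose constant diagonal coefficients are at least $\sigma>0$ and whose other coefficients have modulus at most $\kappa$. If $\kappa\|\m A\|<\sigma\gamma$, then every run on $\m A\otimes\m S$ reaches the frame $\m H\otimes\m I$, where the matrix is $\bigoplus_h\lambda_h\m S$. It continues by interleaving runs on the copies of $\m S$.
\end{lemma}

\begin{proof}
Each index $i$ of $\m S$ carries a copy of $\m A$, multiplied by $s_{ii}$. Suppose that every copy has performed part of a run on $\m A$. The constant coefficients inside copy $i$ are $s_{ii}[0]$ times those of an iterate of $\m A$, and all other coefficients have modulus at most $\kappa\|\m A\|$. While some copy is unfinished, the next pivot is thus a pivot of one of the copies.
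\end{proof}

From now on we fix the $8\times8$ matrix
\[
\m S:=(8\m I-\m 1\m 1^T)/7,
\]
whose kernel is spanned by $\m 1$. Since $19/7<3$, Lemma \ref{le:kron} applies to $\m C_4\otimes\m S$.

\subsection{Hiding a Group of Rows}

We will need SBR2 to work on many blocks in a prescribed order. To this end we make the coefficients of each block small until its turn comes, by running the algorithm backwards.

\begin{lemma}\label{le:spread}
Given an integer $r\ge1$ and numbers $\Gamma\ge1$, $\sigma>0$, there exist $\Lambda>0$ and rotations $\m G_1,\dots,\m G_m$ with the following property. The rotation $\m G_k$ acts on indices $(0,i_k)$, where $1\le i_k\le r$, and has its own variable $\zeta_k$. Call a para-Hermitian Laurent polynomial matrix $\m Y$ \emph{admissible} if
\begin{itemize}
\item its indices include $0,\dots,r$, and these rows do not involve $\zeta_1,\dots,\zeta_m$;
\item $y_{00}=\Lambda$ and the rest of row $0$ is zero;
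\item $y_{11},\dots,y_{rr}$ have no constant term, and all coefficients in the rows $1,\dots,r$ have modulus less than $\Gamma$.
\end{itemize}
For admissible $\m Y$, put $\m Y_0=\m Y$ and $\m Y_k=\m G_k\m Y_{k-1}\m G_k^P$.

(i) The coefficient of $\zeta_k$ in the entry $(i_k,0)$ of $\m Y_k$ is $\Gamma$, and the step with this pivot returns $\m Y_{k-1}$. Apart from this coefficient, its mirror image and the constant diagonal coefficients, all coefficients in the rows $0,\dots,r$ of $\m Y_k$ have modulus less than $\Gamma$.

(ii) The constant diagonal coefficients $d_0,\dots,d_r$ of $\m Y_m$ are at least $\sigma$ and do not depend on $\m Y$. In the entries $(i,j)$ of $\m Y_m$ with $1\le i\le r$ and $j\ne0,i$, all coefficients have modulus at most $1/2$.
\end{lemma}

\begin{proof}
We proceed in phases $i=1,\dots,r$, and write $d_0,\dots,d_r$ for the current constant diagonal coefficients. In phase $i$, as long as $\delta:=d_0-d_i\ge4\Gamma^2$, we apply on $(0,i)$ a rotation with a new variable and with the angle $\varphi\in(0,\pi/4)$ given by $cs\,\delta=\Gamma$. Thus
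\[
\Gamma/\delta\le s\le\sin2\varphi\le1/(2\Gamma).
\]
By \eqref{eq:rot}, the sum $d_0+d_i$ is preserved and $\delta$ becomes $\delta\cos2\varphi=\sqrt{\delta^2-4\Gamma^2}$. So each phase is finite, and the angles do not depend on $\m Y$.

Since the variable is new, terms with different powers of $\zeta$ in \eqref{eq:rot} do not overlap. By induction, all old coefficients in the rows $0,\dots,r$, except the $d_j$, have modulus at most $\Gamma$, with equality only in row and column $0$. The new pivot is $cs\,\delta=\Gamma$. All other modified off-diagonal coefficients have modulus at most $\Gamma\max(c,s,2cs)<\Gamma$. Each modified nonconstant diagonal coefficient is a convex combination of old ones or has modulus at most $cs\Gamma$. Finally, the new pivot and the two new constant diagonal coefficients form the matrix $\m G_k\diag(d_0,d_i)\m G_k^P$, so the step undoes $\m G_k$. This proves (i).

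Phase $i$ starts with $d_i=0$ and $d_0\ge2^{1-i}\Lambda$, and ends with $d_0>d_i\ge2^{-i}\Lambda-2\Gamma^2$. During the phase, $\delta^2$ decreases in steps of $4\Gamma^2$ until it is below $16\Gamma^4$. Hence $\sum s^2\ge\sum\Gamma^2/\delta^2$, a harmonic sum that tends to infinity with $\Lambda$. Choose $\Lambda$ so large that all final $d_j$ are at least $\sigma$ and that $\prod c\le1/(2\Gamma)$ in every phase. For $j\neq 0,i$, a rotation in phase $i$ or $j$ replaces a bound $\eta$ on the coefficients of the entry $(i,j)$ by $\max(c\eta,s\Gamma)\le\max(c\eta,1/2)$. The other rotations leave this entry unchanged. This proves (ii).
\end{proof}

Only row and column $0$ may still contain large off-diagonal coefficients, and we spread them over many indices. Assume $\Gamma\ge2$, fix an integer $K>\Gamma^2$, and let $1<\theta<2$. Adjoin to $\m Y_m$ a block $(d_0-K\theta)\m I$ of size $K-1$. Then conjugate by a constant orthogonal matrix that acts on the index $0$ and the new indices, and maps $\m e_0$ to $\m 1/\sqrt K$. We say that the result is obtained from $\m Y$ by \emph{hiding the rows $1,\dots,r$ at level $\theta$}. The $r+K$ rows involved are the \emph{hidden rows}.

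\begin{lemma}\label{le:hide}
The largest modulus of an off-diagonal coefficient in the hidden rows is $\theta$. If pivots are sought only in these rows, then every run leads to $\m Y\oplus(d_0-K\theta)\m I$ in $K-1+m$ steps, with pivots of modulus at least $\theta$.
\end{lemma}

\begin{proof}
On the $K$ indices that replace the index $0$, the constant coefficient is $(d_0-K\theta)\m I+\theta\m 1\m 1^T$. Suppose that $k<K$ of them are merged, as in Lemma \ref{le:const}(i). The pivot used there is $\theta\sqrt k$. By Lemma \ref{le:spread}, every off-diagonal coefficient of the hidden rows outside this constant block has modulus at most $\max(1/2,\Gamma\sqrt{k/K})<\sqrt k$. So the first $K-1$ steps merge all $K$ indices and give back $\m Y_m$ and the scalar block. Lemma \ref{le:spread}(i) describes the next $m$ steps.
\end{proof}

\section{Exponential Delays from Bounded Degree}

Here we build a matrix $\m X(w)=\m X_1+\dots+\m X_L$ of bounded degree with the following feature. If its summands are diagonalized one after the other, then the recursion \eqref{eq:RS} appears in the frame. The recursion takes place in the kernel of $\m X$, where the choice of a basis leaves no trace in $\m X$ itself.

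\subsection{Gadgets and Registers}

A \emph{gadget} is a para-Hermitian Laurent polynomial matrix $\m T(w)$ whose indices are divided into \emph{inputs} and at most $112$ \emph{fresh} indices. We require that the block between the inputs is zero, that the constant diagonal coefficients are zero, and that every run ends in a constant diagonal matrix.

Take disjoint groups of coordinates $F_1,\dots,F_L$, each of size $112$. We define inductively para-Hermitian matrices $\m X_l(w)$ and frames $\m U_l(w)$ on $F_1\cup\dots\cup F_l$ such that
\[
\m U_l^P(\m X_1+\dots+\m X_l)\m U_l
\]
is constant and diagonal. On later groups we extend $\m X_l$ by zero and $\m U_l$ by the identity. A column of $\m U_l$ belonging to the first $l$ groups is \emph{free} if its diagonal entry is zero.

To \emph{apply} a gadget $\m T$ at time $l$, we form a matrix $\m Z$ with one column for each index of $\m T$. For the inputs we take distinct free columns of $\m U_{l-1}$, which we may first multiply by unimodular monomials. For the fresh indices we take distinct coordinate vectors of $F_l$. We put
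\[
\m X_l:=\m Z\m T\m Z^P .
\]
In the frame $\m U_{l-1}$, the matrix $\m X_1+\dots+\m X_l$ is the direct sum of $\m T$ and a constant diagonal matrix. A run on $\m T$ then defines $\m U_l$. For the gadgets below, the free columns do not depend on the run, and the other columns are never used again. Notice that $\m X_l$ has no nonzero entry with both indices in $F_1\cup\dots\cup F_{l-1}$.

A \emph{register} is a matrix $\m B$ of eight free columns. Its \emph{content} is the unit vector $\m B\m 1/\sqrt8$, and its \emph{handle} is $\m B\m S$. The handle depends only on the differences between the columns, so it can have low degree even if the content does not. We use four gadgets.

\medskip\noindent\textbf{New.} This is the zero matrix on eight fresh indices. It creates a register whose content is a constant vector.

\medskip\noindent\textbf{Mix.} This is $\m C_4\otimes\m S$. The indices at the vertices $0000$ and $1100$ are the inputs, and they receive two registers with contents $\m y,\m y'$. These vertices are not adjacent, so the block between the inputs is zero. The matrix $\m X_l$ depends on the two registers only through their handles.

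Let $\m y_x$ be the normalized sum of the eight columns of $\m Z$ at the vertex $x$. By Lemmas \ref{le:const} and \ref{le:kron}, every run produces the sixteen free columns
\[
\frac14\sum_x(-1)^{x\cdot h}\m y_x,\qquad h\in\{0,1\}^4 .
\]
We divide them into two registers according to the parity of $h_1+h_2$. Summing over each class shows that the new contents are $(\m y,\m y')\m H_1$. Within a class the coefficients of $\m y$ and $\m y'$ are constant, so the new handles are constant matrices supported on $F_l$.

\medskip\noindent\textbf{Open.} Let $\m N_+$ and $\m N_-$ be the constant $128\times8$ matrices such that $\m Z\m N_+$ and $\m Z\m N_-$ are the two registers produced by Mix. The gadget is
\[
\m C_4\otimes\m S+\epsilon\big(w\,\m N_+\m S\m N_-^T+w^{-1}\m N_-\m S\m N_+^T\big),
\]
with the same inputs as Mix. The added term has no constant coefficient. It involves only fresh indices, because $\m N_\pm\m S$ vanish on the inputs. We fix $\epsilon>0$ so that $\epsilon\|\m S\|$ is smaller in modulus than every pivot of the finitely many runs on $\m C_4\otimes\m S$.

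Every run then begins with a complete run of Mix. Multiply the second resulting register by $w^{-1}$. The block on the two registers becomes $\epsilon\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes\m S$, to which Lemma \ref{le:kron} applies. So Open turns two registers with contents $\m y,\m y'$ into two single free columns
\[
(\m y,\m y')\,\m O(w),\qquad \m O(w):=\m H_1\diag(1,w^{-1})\m H_1 .
\]
Again $\m X_l$ depends on the registers only through their handles.

\medskip\noindent\textbf{Close.} Apply Lemma \ref{le:spread} with $r=3$, $\Gamma=1$, $\sigma=7$ to the $4\times4$ matrix $\Lambda\m e_0\m e_0^T$, and substitute $\zeta_k=w^{5^{k-1}}$. We obtain a para-unitary matrix $\m V(w)=\m G_m\cdots\m G_1$ and a rank-one matrix
\[
\m\Sigma(w)=\Lambda\,\m V\m e_0\m e_0^T\m V^P ,
\]
on which every run ends in the frame $\m V$. The constant diagonal coefficients of $\m\Sigma$ are at least $7$, and the others have modulus at most $1$. The gadget is $\m C_3\otimes\m\Sigma$, with the four indices at the vertex $000$ as inputs. Lemma \ref{le:kron} applies because $19<7\cdot3$.

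Let $\m Z_x$ be the four columns of $\m Z$ at the vertex $x$. Every run produces the free columns
\[
\frac1{\sqrt8}\sum_x(-1)^{x\cdot h}\m Z_x\m V\m e_a,\qquad h\in\{0,1\}^3,\quad a=1,2,3 .
\]
For each $a$ they form a register with content $\m Z_{000}\m V\m e_a$, whose handle is a fixed Laurent polynomial matrix supported on $F_l$. The matrix $\m X_l$ depends on the inputs only through the vector $\m Z_{000}\m V\m e_0$.

\subsection{Doubling a Delay}

Multiplying a register by a unimodular monomial multiplies its content by the same monomial. Moreover,
\[
\m H_1\diag(e^{\mathrm j\varphi},e^{-\mathrm j\varphi})\m H_1=\begin{pmatrix}\cos\varphi&\mathrm j\sin\varphi\\ \mathrm j\sin\varphi&\cos\varphi\end{pmatrix}.
\]
So a fixed number of such multiplications and of Mix gadgets applies to the contents any fixed product of rotations and diagonal matrices of unimodular monomials.

Suppose that four registers have contents $(w^t\m b,\m y_1,\m y_2,\m y_3)$, where $\m b$ is constant and $t$ is any integer. Multiply the contents on the right by $\m V^P(\m O\oplus\m O)^P$ in the way just described, and apply Open to both pairs. We obtain four free columns $(w^t\m b,\m y_1,\m y_2,\m y_3)\m V^P$. Multiply these by $w^{-t}$ and use them as the inputs of Close. The effect on the contents is
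\begin{equation}\label{eq:shift}
(w^t\m b;\ \m y_1,\m y_2,\m y_3)\longmapsto(w^{-t}\m y_1,\ w^{-t}\m y_2,\ w^{-t}\m y_3).
\end{equation}
In this application of Close we have $\m Z_{000}\m V\m e_0=\m b$. Therefore \emph{none of the matrices $\m X_l$ used in \eqref{eq:shift} depends on $t$}.

\begin{lemma}\label{le:program}
There is an absolute integer constant $\rho$ such that, for every $N\ge1$, some sequence of $L\le\rho N$ gadgets of the four types has the following properties.

(i) Each $\m X_l$ has lags in $[-\rho,\rho]$ and is supported on the groups $F_{l'}$ with $l-\rho<l'\le l$.

(ii) Let $\m p$ be the normalized sum of the first eight coordinate vectors of $F_1$. Then $\m p^T\m U_L$ has exactly sixteen nonzero entries, all at free columns. Each of them has $2^{N-1}$ nonzero coefficients, of modulus $2^{-N/2}/\sqrt8$.
\end{lemma}

\begin{proof}
Create three registers with constant contents $\m p,\m p',\m b$, and multiply the last by $w$. We perform rounds $j=0,\dots,N-1$. Round $j$ starts from three registers with contents $\m u,\m u',w^t\m b$, where $t=2^j$ and $\m b$ is constant. It creates five registers with constant contents $\m b_1,\dots,\m b_5$, and uses \eqref{eq:shift} three times:
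\begin{align*}
(w^t\m b;\ \m u',\m b_1,\m b_2)&\longmapsto(w^{-t}\m u',\ w^{-t}\m b_1,\ w^{-t}\m b_2),\\
(w^{-t}\m b_1;\ \m b_3,\m b_4,\m b_5)&\longmapsto(w^t\m b_3,\ w^t\m b_4,\ w^t\m b_5),\\
(w^{-t}\m b_2;\ w^t\m b_3,w^t\m b_4,w^t\m b_5)&\longmapsto(w^{2t}\m b_3,\ w^{2t}\m b_4,\ w^{2t}\m b_5).
\end{align*}
It then applies Mix to $\m u$ and $w^{-t}\m u'$. The two resulting registers and the one with content $w^{2t}\m b_3$ are passed to the next round.

All rounds use the same number of gadgets. Every handle or vector $\m b$ that enters some $\m X_l$ was created a bounded number of gadgets earlier, and is supported on the group of the gadget that created it. A handle has meanwhile been multiplied only by monomials from a fixed finite list. This proves (i).

The final contents are
\[
(\m u,\m u')=(\m p,\m p')\,\m\Theta(w),\qquad \m\Theta(w)=\prod_{j=0}^{N-1}\big(\diag(1,w^{-2^j})\m H_1\big),
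\]
with the factors ordered from left to right. The first row of $\m\Theta$ is $(f_N(w),f_N'(w))$ from \eqref{eq:RS}. Since $\m\Theta$ is para-unitary, $\m p=\m u f_N^P+\m u'(f_N')^P$. Hence $\m p^T\m U_L$ equals $f_N/\sqrt8$ on the columns of the first register, $f_N'/\sqrt8$ on those of the second, and zero elsewhere. Example \ref{ex:RS} gives (ii).
\end{proof}

\section{Exponential Stagnation of SBR2}

We now hide all the gadgets, so that SBR2 meets them in the right order, and we couple the vector $\m p$ to many further indices. This coupling carries almost all the off-diagonal energy. It is too small to be selected while the gadgets are being processed, and afterwards it is exponentially flat.

\begin{theorem}\label{th:main}
There are absolute constants $C$ and $d$ with the following property. For every $n\ge1$ there is a para-Hermitian Laurent polynomial matrix $\m R(z)$, with complex coefficients, size at most $Cn$ and lags in $[-d,d]$, such that $\m I\preceq\m R(z)\preceq3\m I$ on $S^1$, $\off(\m R)\ge1$, and the following hold.
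\begin{itemize}
\item[(a)] For every run of SBR2 there is $k_*\le Cn$ such that
\[
\mu(\m R_{k_*})<2^{-n}\mu(\m R)\qquad\text{and}\qquad\off(\m R_k)>0.99\,\off(\m R)\quad\text{for all }k\le k_*+2^n .
\]
\item[(b)] There is a product $\m U(z)$ of at most $Cn$ rotations such that $\off(\m U^P\m R\m U)<0.01\,\off(\m R)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The matrix.} Multiply the four gadgets by a constant, so that all their pivots exceed $2$ in modulus. Apply Lemma \ref{le:program} with $N=2n+40$, and let $\m X=\sum_l\m X_l$. Summands whose indices are congruent modulo $\rho$ have disjoint supports, so $\|\m X\|<\Gamma$ for an absolute constant $\Gamma\ge2$. Take $\Lambda$, $m$ and $K$ from Lemmas \ref{le:spread} and \ref{le:hide} for this $\Gamma$, with $r=112$ and $\sigma=1$. These too are absolute constants.

Add $M_0$ \emph{passive} indices, with $M_0$ to be chosen, and form
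\[
\begin{pmatrix}\m X&\frac12\m p\m 1^T\\[2pt] \frac12\m 1\m p^T&\m I\end{pmatrix}.
\]
Give each group $F_l$ its own index $0$, with diagonal entry $\Lambda$. Hide the rows $F_l$ at level $\theta_l$, where
\[
2>\theta_1>\dots>\theta_L>1 .
\]
For this we use $\rho$ disjoint sets of $m$ variables, the set for $F_l$ being determined by $l$ modulo $\rho$. The hiding transformations act on disjoint sets of indices, so they commute. Call the result $\widetilde{\m R}$. From now on, group $l$ includes its $K$ additional indices.

\emph{The first $O(n)$ steps.} Let $\m R^{(l)}$ be the matrix in which the groups after $l$ are still hidden, while the groups up to $l$ are no longer hidden and are written in the frame $\m U_l$. Thus $\m R^{(0)}=\widetilde{\m R}$. We claim that every run passes from $\m R^{(l-1)}$ to $\m R^{(l)}$, by first undoing the hiding of group $l$ and then running on the $l$-th gadget.

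Consider any moment of this process, and a group $l'$ that is still wholly or partly hidden. If we undo what remains of its hiding, we obtain an admissible matrix and the scalar block. To see this, we check the conditions on the rows $F_{l'}$.
\begin{itemize}
\item Each entry is bounded by $\|\m X\|<\Gamma$, or by $1/2$ if it lies in a passive column.
\item These rows do not involve the variables of group $l'$, because $\m X$ does not couple distinct groups that use the same variables.
\item Their diagonal entries come from $\m X_{l'}$ alone, so they have no constant term.
\end{itemize}
Lemma \ref{le:hide} therefore applies to each such group. In particular, the off-diagonal coefficients in the rows of the groups after $l$ have modulus less than $\theta_l$. Those among the groups before $l$ and the passive indices have modulus at most $1/2$. Hence the run first performs the steps of Lemma \ref{le:hide} for group $l$.

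After these steps, the block on the groups up to $l$ is the direct sum of the $l$-th gadget and a constant diagonal matrix. The pivots of the gadget exceed $2$ and all other off-diagonal coefficients stay below $2$, so the gadget is processed to the end. This proves the claim.

Every run thus reaches $\m R^{(L)}$ after $k_*=O(n)$ steps. No passive index has been rotated, so up to this time the passive rows and columns carry the off-diagonal energy $M_0/2$.

\emph{The next $2^n$ steps.} By Lemma \ref{le:program}(ii), $\m R^{(L)}=\m D+\m E$, where $\m D$ is constant and diagonal. The matrix $\m E$ couples sixteen indices with diagonal entry $0$ to the passive indices, whose diagonal entry is $1$. Each of its $32M_0$ nonzero entries has $2^{N-1}$ nonzero coefficients, all of modulus
\[
\gamma=\frac{2^{-N/2}}{2\sqrt8}<2^{-n-22}.
\]
In particular $\mu(\m R^{(L)})=\gamma<2^{-n}\mu(\widetilde{\m R})$, since $\mu(\widetilde{\m R})=\theta_1>1$.

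After $j$ further steps, write the iterate as $\m D_j+\m E_j$, where $\m D_j$ contains the constant diagonal coefficients. We show by induction on $j\le2^n$ that
\begin{itemize}
\item each entry of $\m D_j-\m D$ has modulus at most $2j\gamma$;
\item $\m E_j$ is obtained from $\m E$ by deleting $j$ mirror pairs of coefficients and then changing every coefficient, zero or not, by at most $40j\gamma^2$.
\end{itemize}
Here $2j\gamma<1/4$ and $40j\gamma^2<10^{-5}\gamma$. So the next pivot is one of the undeleted coefficients. Its modulus $g$ is at most $2\gamma$, and its two diagonal entries differ by some $\delta\ge1/2$. We choose the rotation with $\tan2\varphi=2g/\delta$ and $0<\varphi<\pi/4$, so that $s\le4\gamma$. It turns $\m D_j$ plus the pivot pair into $\m D_{j+1}$, and moves two diagonal entries by at most $g$. The rest of $\m E_j$ has coefficients of modulus at most $2\gamma$. By \eqref{eq:rot}, each of them changes by at most $5s\cdot2\gamma\le40\gamma^2$, and no constant diagonal coefficient is created. This completes the induction. For $j\le2^n$, the off-diagonal energy is therefore at least
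\[
(1-10^{-5})^2\gamma^2\big(32M_02^{N-1}-2^{n+1}\big)>0.999\,M_0/2 .
\]

\emph{Normalization.} The non-passive block of $\widetilde{\m R}$ has size at most $C_1n$ and norm at most $C_1$, for an absolute constant $C_1\ge1$. Choose $M_0=\lceil1000\,C_1^3n\rceil$. The total energy of that block is then at most $M_0/1000$, and
\[
M_0/2\le\off(\widetilde{\m R})\le1.002\,M_0/2,\qquad \|\widetilde{\m R}\|\le\tfrac12\sqrt{M_0}+C_1\le\sqrt{M_0/2}.
\]
In all the matrices above, the $\rho m$ auxiliary variables have exponents in $[-2,2]$. We may thus pass to one variable by \eqref{eq:subst}, and the lags of $\widetilde{\m R}$ are then bounded by $d=(\rho+1)5^{\rho m}$. Put
\[
\m R:=2\m I+(M_0/2)^{-1/2}\,\widetilde{\m R}.
\]
Scaling and adding a multiple of the identity do not affect the frames of a run. So $\m R$ has the stated bounds and satisfies (a).

\emph{Proof of (b).} A bounded number of rotations undoes the hiding of group $1$ and makes $\m p$ a column of the frame. Another $M_0-1$ rotations merge the passive indices. By Lemma \ref{le:program}(ii) we have $\m X\m p=0$. Hence $\m p$ and the merged passive column form a constant $2\times2$ block that is decoupled from all other indices, and one more rotation diagonalizes it. On the scale of $\widetilde{\m R}$, the remaining off-diagonal energy is at most $M_0/1000$.
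\end{proof}

If SBR2 is stopped by the rule $\mu(\m R_k)<\varepsilon$, with any $\varepsilon\ge2^{-n}\mu(\m R)$, it therefore returns a matrix with more than $99\%$ of the initial off-diagonal energy. By the matrix Fej\'er--Riesz theorem \cite{Rosenblum}, $\m R=\m A\m A^P$ for a polynomial matrix $\m A$ of degree at most $d$. The same failure thus occurs when the SVD of $\m A$ is computed by applying SBR2 to $\m A\m A^P$.

The exact cancellations in the construction are not essential, since for fixed $n$ statement (a) holds on an open set of para-Hermitian matrices with the same size and range of lags. Otherwise there would be runs violating (a) whose inputs converge to $\m R$. In the first $Cn+2^n$ steps there are finitely many possible pivot positions, and the rotations range over a compact set. A subsequence would then converge to the beginning of a run on $\m R$, contradicting the strict inequalities in (a).

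\section{Non-Convergence for a Continuous Spectral Density}\label{sec:cont}

When the input may have infinitely many coefficients, the flattening can go on forever in a matrix of fixed size. We alternate two kinds of steps. Rotations by a large angle flatten the coupling to a passive index, but separate two nearly equal diagonal entries. Many rotations by small angles then bring these entries close again. In each cycle the pivots shrink by the factor $0.9$, and the coefficients of the coupling by the smaller factor $2/\sqrt5$.

\begin{theorem}\label{th:cont}
There is a $5\times5$ matrix $\m R(z)$, continuous, Hermitian and positive definite on $S^1$, such that every run of SBR2 and every run of SMD satisfies
\[
\off(\m R_k)\ge0.99\,\off(\m R)>0\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $h>0$ be a sufficiently small absolute constant, and put $h_n=0.9^{\,n-1}h$. We first work with independent variables $\zeta_0,\zeta_1,\dots$ on $S^1$. We write $\|\cdot\|_2$ for the $L^2$ norm associated with the Frobenius norm.

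\emph{The prescribed steps.} Step $k\ge1$ is given by a number $g_k>0$ and a pair of indices $(a,b)$. The entry $a$ of the current constant diagonal matrix $\m D_{k-1}$ will exceed its entry $b$ by some $\delta>0$. Let $\m G_k$ be the rotation on $(a,b)$ with variable $\zeta_k$ and with $\tan2\varphi=2g_k/\delta$, $0<\varphi<\pi/4$. Then
\begin{equation}\label{eq:pulse}
\m D_{k-1}+g_k\m E_k=\m G_k\m D_k\m G_k^P,\qquad \m E_k:=\zeta_k\m e_b\m e_a^T+\zeta_k^{-1}\m e_a\m e_b^T .
\end{equation}
Here $\m D_k$ is constant and diagonal. Its entries $a$ and $b$ have the same sum as before, and their difference is $\sqrt{\delta^2+4g_k^2}$. Put $\m U_k=\m G_1\cdots\m G_k$.

The steps are grouped into stages. Stage $n\geq1$ starts from
\[
\diag(-\alpha_n-3h_n,\ -\alpha_n+3h_n,\ \alpha_n-3h_n,\ \alpha_n+3h_n,\ 0),
\]
where $\alpha_1=1$ and $\alpha_{n+1}=\alpha_n+2.3h_n\le2$. It begins with two \emph{large} steps, on $(2,1)$ and $(4,3)$, with $g_k=4h_n$. They have $c^2=4/5$ and replace $3h_n$ by $5h_n$. It continues with $N_n$ \emph{small} steps on $(3,2)$ such that
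\begin{equation}\label{eq:sum}
\sum g_k^2=2.3\,h_n(4\alpha_n-10.8\,h_n)\le19h_n .
\end{equation}
These increase the middle gap from $2\alpha_n-10h_n$ to $2\alpha_n-0.8h_n$, which gives exactly the initial matrix of stage $n+1$.

For the small steps, let $N_n$ be the integer nearest to the required sum divided by $(3.8h_n)^2$, so that $N_n\le2/h_n$. We take the values $u-0.1h_n\ell/N_n$, for $\ell=1,\dots,N_n$. Since $N_n$ is large, the intermediate value theorem gives $u\in[3.8h_n,3.9h_n]$ satisfying \eqref{eq:sum}. Except between the two large steps of a stage, we then have
\begin{equation}\label{eq:margin}
g_k-g_{k+1}\ge h_n^2/20\qquad\text{for $k$ in stage $n$.}
\end{equation}
In the small steps $s\le g_k/\delta$ and $\delta\ge1.9$, so $s\le3h_n$ and $\sum s^2\le6h_n$ over the stage. The five diagonal entries of $\m D_k$ are always distinct.

\emph{The matrix.} We put
\begin{equation}\label{eq:series}
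\m R=\m D_0+\m Z_0+\sum_{n\ge1}\Big(\m Z_n+\sum_{k\text{ in stage }n}g_k\m U_{k-1}\m E_k\m U_{k-1}^P\Big),\qquad
\m Z_0=h\sum_{t=1}^{K}\big(\zeta_0^t\m e_5\m e_1^T+\zeta_0^{-t}\m e_1\m e_5^T\big),
\end{equation}
with $K$ to be chosen. The term containing $g_k$ is called the $k$-th \emph{pulse}. The terms $\m Z_n$ with $n\geq 1$ are small corrections that make the series converge uniformly, and we now define them.

Let $k_0$ be the second large step of stage $n$. For the small steps $k$ of this stage, put
\[
\m W_{k-1}=\m G_{k_0+1}\cdots\m G_{k-1},\qquad \m\Psi_k=\zeta_k\m W_{k-1}\m e_2\m e_3^T\m W_{k-1}^P,\qquad \m B=\sum_kg_k(\m\Psi_k+\m\Psi_k^P).
\]
These matrices are supported on the indices $2,3$, and involve only the variables of these small steps. The summands of $\m B$ are martingale differences of norm $g_k$. Azuma's inequality \cite{Azuma} states that a sum of real martingale differences bounded by $g_k$ exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2\sum g_k^2))$. We apply it to the real and imaginary parts of the entries of $\m B$. By \eqref{eq:sum}, scaling $\m B$ down to norm $h_n^{1/4}$ wherever it is larger changes it in $L^2$ by less than any fixed power of $h_n$, provided $h$ is small. A Fej\'er mean of the resulting function is then a para-Hermitian Laurent polynomial $\m B'$, on the same indices and variables, with
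\[
\|\m B'\|\le h_n^{1/4},\qquad\|\m B'-\m B\|_2\le h_n^3 .
\]

The $2N_n+4$ functions $\m\Psi_k$, $\m\Psi_k^P$ and $\m e_i\m e_j^T$, for $i,j\in\{2,3\}$, are orthonormal and have norm one at every point. Let $\m Z_n'$ be the component of $\m B'-\m B$ orthogonal to all of them, and put $\m Z_n=\m U_{k_0}\m Z_n'\m U_{k_0}^P$. Then $\m Z_n$ is para-Hermitian, and
\[
\|\m Z_n\|_2\le h_n^3,\qquad\|\m B+\m Z_n'\|\le h_n^{1/4}+(2N_n+4)h_n^3\le2h_n^{1/4}.
\]
The $n$-th bracket in \eqref{eq:series} thus has norm at most $8h_n+2h_n^{1/4}$, and the series converges uniformly.

We will only use frames $\m U_k\m\Delta$, where $\m\Delta$ is a diagonal matrix of monomials with exponents in $\{-1,0,1\}$. In all terms of \eqref{eq:series} and all such frames, the exponent of $\zeta_l$ is bounded in modulus by a number $m_l$ depending only on $l$. Substitute $\zeta_l=z^{t_l}$, with integers $t_l>2\sum_{i<l}m_it_i$. This is injective on the monomials that occur. We obtain a continuous matrix $\m R(z)$ with the same coefficients, so we may keep working with the variables $\zeta_l$.

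\emph{The corrections stay small.} In stage $n$, let $\m Z$ denote $\m Z_0+\dots+\m Z_{n-1}$ written in the current frame of the prescribed steps. Let $\nu$ be the largest modulus of a coefficient of $z_{11}-z_{22}$, of $z_{33}-z_{44}$, or of an off-diagonal entry of $\m Z$. We claim that
\begin{equation}\label{eq:nu}
\nu\le h_n\qquad\text{throughout stage }n .
\end{equation}
This holds at the start of stage $1$. Each step uses a variable that does not occur in $\m Z$, and acts on $\m Z$ by \eqref{eq:rot} with $-s$ in place of $s$. A large step does not increase $\nu$, and the two together multiply it by at most
\[
\max(c,\ s,\ 2cs,\ c^2-s^2)=2/\sqrt5<0.895 .
\]
The term $\m Z_0$ stays in the off-diagonal part of row and column $5$. So the diagonal coefficients of $\m Z$ are bounded by $\beta:=\sum_jh_j^3$, and a small step replaces $\nu$ by at most $\max(\nu,2s\beta)+2s^2\beta$. During the small steps we therefore have $\nu\le(0.895+12\beta)h_n$. Adding $\m Z_n$ at the end of the stage increases $\nu$ by at most $2h_n^3$. For small $h$ the total is below $0.9h_n=h_{n+1}$, which proves \eqref{eq:nu}.

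\emph{Both algorithms follow the prescribed steps.} We show by induction that after $k$ steps the frame is $\m U_k\m\Delta$, up to constant phases and the order of the columns, where $\m\Delta$ involves only $\zeta_1,\dots,\zeta_k$. We also show that in this frame no $\m Z_j$ has a constant coefficient. Both statements hold for $k=0$. In particular $\m R[0]=\m D_0$ is already diagonal.

Before step $k$, in stage $n$, equation \eqref{eq:pulse} shows that the iterate is the sum of $\m D_{k-1}$, the pulses $l\ge k$, the matrix $\m Z$, and the corrections $\m Z_j$ with $j\ge n$, all written in the current frame. Every monomial of pulse $l$ contains $\zeta_l$ and no later variable, whereas $\m Z$ involves only $\zeta_0,\dots,\zeta_{k-1}$. So the pulses and $\m Z$ have pairwise disjoint sets of monomials. Moreover,
\begin{itemize}
\item pulse $k$ is a single mirror pair of coefficients of modulus $g_k$;
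\item every coefficient matrix of pulse $l$ has norm at most $g_l$;
\item by \eqref{eq:nu}, the off-diagonal part of each column of a coefficient of $\m Z$ has norm at most $2h_n$;
\item the remaining corrections contribute at most $\sum_{j\ge n}h_j^3\le4h_n^3$ in norm to any coefficient matrix.
\end{itemize}
By \eqref{eq:margin}, both algorithms select pulse $k$. The only exception is that the two large steps may be taken in either order. They act on disjoint pairs of indices, so the construction is symmetric in them and the order does not matter.

The delay replaces $\Delta_{bb}$ by $\zeta_k\Delta_{aa}$, or $\Delta_{aa}$ by $\zeta_k^{-1}\Delta_{bb}$. After it, the lag-zero matrix is exactly $\m D_{k-1}+g_k(\m e_a\m e_b^T+\m e_b\m e_a^T)$, for the following reasons.
\begin{itemize}
\item Every monomial of a later pulse contains a variable not yet used. The same holds for a correction whose small steps have not begun, since $\m Z_j'$ has no constant term.
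\item In $\m Z$, all monomials of the delayed off-diagonal entries now contain $\zeta_k$, and the other entries are unchanged.
\item In a small step, $\m Z_n$ is supported on the indices $2,3$. Its constant diagonal coefficients are zero by induction. Its constant off-diagonal coefficients are the inner products of $\m Z_n'$ with $\m\Psi_k$ and $\m\Psi_k^P$, which are zero.
\end{itemize}
This lag-zero matrix has distinct eigenvalues. So SBR2 and SMD apply the same constant rotation, and reach a frame $\m U_k\m\Delta$. A constant rotation creates no constant coefficient in any $\m Z_j$, which completes the induction.

The index $5$ is never rotated. Hence $\off(\m R_k)\ge\|\m Z_0\|_2^2=2Kh^2$ for all $k$. The energy of the leading $4\times4$ block does not depend on $K$, so the claimed inequality holds for large $K$. Adding a multiple of the identity makes $\m R$ positive definite without changing the frames.
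\end{proof}

\section{Conclusions}

We have shown that the decay of the largest off-diagonal coefficient does not certify that a polynomial EVD algorithm diagonalizes its input. On well conditioned polynomial matrices of bounded degree, SBR2 can need a number of steps exponential in the size to remove $1\%$ of the off-diagonal energy, and its stopping rule can be met long before. On a continuous $5\times5$ spectral density, SBR2 and SMD can both fail to diagonalize even in the limit. A guarantee on the decoupling achieved should therefore be based on $\off(\m R_k)$.

These are worst-case results with very large constants, and they say nothing about typical inputs. We have not decided whether $\off(\m R_k)\to0$ for every fixed polynomial or analytic input, nor whether Theorem \ref{th:main} also holds for SMD. In view of Theorem \ref{th:main}(b), it is also natural to look for a different pivot rule with a polynomial bound on the number of rotations.

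\begin{thebibliography}{99}\small
\bibitem{Azuma} K. Azuma, Weighted sums of certain dependent random variables, \emph{T\^ohoku Math. J.} 19 (1967), 357--367.
\bibitem{B23} G. Barbarino, On the periodicity of singular vectors and the holomorphic block-circulant SVD on the unit circumference, arXiv:2312.00707, 2023.
\bibitem{BV23} G. Barbarino and V. Noferini, On the Rellich eigendecomposition of para-Hermitian matrices and the sign characteristics of $*$-palindromic matrix polynomials, \emph{Linear Algebra Appl.} 672 (2023), 1--27.
\bibitem{FMC06} J. Foster, J. G. McWhirter and J. A. Chambers, Limiting the order of polynomial matrices within the SBR2 algorithm, \emph{IMA Conf. on Mathematics in Signal Processing}, 2006.
\bibitem{Golay} M. J. E. Golay, Complementary series, \emph{IRE Trans. Inform. Theory} 7 (1961), 82--87.
\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, 3rd ed., Johns Hopkins University Press, 1996.
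\bibitem{KWP21} F. Khattak, S. Weiss and I. K. Proudler, Fast Givens rotation approach to second order sequential best rotation algorithms, \emph{Sensor Signal Processing for Defence Conf.}, 2021.
\bibitem{Korner} T. W. K\"orner, Divergence of decreasing rearranged Fourier series, \emph{Ann. of Math.} 144 (1996), 167--180.
\bibitem{SBR2} J. G. McWhirter, P. D. Baxter, T. Cooper, S. Redif and J. Foster, An EVD algorithm for para-Hermitian polynomial matrices, \emph{IEEE Trans. Signal Process.} 55 (2007), 2158--2169.
\bibitem{MW16} J. G. McWhirter and Z. Wang, A novel insight to the SBR2 algorithm for diagonalising para-Hermitian matrices, \emph{11th IMA Conf. on Mathematics in Signal Processing}, 2016.
\bibitem{SMD} S. Redif, S. Weiss and J. G. McWhirter, Sequential matrix diagonalization algorithms for polynomial EVD of parahermitian matrices, \emph{IEEE Trans. Signal Process.} 63 (2015), 81--89.
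\bibitem{Rosenblum} M. Rosenblum, Vectorial Toeplitz operators and the Fej\'er--Riesz theorem, \emph{J. Math. Anal. Appl.} 23 (1968), 139--147.
\bibitem{Rudin} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.
\bibitem{WPBPM24} S. Weiss, I. K. Proudler, G. Barbarino, J. Pestana and J. G. McWhirter, On properties and structure of the analytic singular value decomposition, \emph{IEEE Trans. Signal Process.} 72 (2024), 2260--2275.
\end{thebibliography}

\end{document}
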